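# An Arithmetic Kolmogorov–Szegő Formula for the Total Demand of Many Independent Finite-State Prosumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely a utility company can match supply to the total demand of $N$ prosumers when it observes only past totals. Under quadratic imbalance costs, its least regret against the best dynamic allocation in hindsight is proportional to the error of the best nonlinear forecast. This error is determined up to an additive constant for independent stationary prosumers with integer demands, drawn from finitely many ergodic finite-state types that each hold a positive share of the market. It equals the Kolmogorov–Szegő error of the best linear forecast, which is of order $N$, times a factor given by the roots of an integer polynomial. The factor can be arbitrarily small, although the normalized total is asymptotically Gaussian.

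Two further results concern heterogeneous markets in which storage transitions are uniformly positive and a positive share of prosumers can vary demand by one unit. With stationary policies, linear forecasts are optimal up to an additive constant and can be learned online. With known dynamics, a Gaussian forecast is within $O(N^{-1/2}\log^{12}N)$ of the true predictive law in expected total variation. This remains true when generation is correlated through public weather and prosumers react to past totals.

## I. Introduction

A utility company must commit energy before it sees demand. When its customers own renewable sources and batteries, demand depends on storage levels that the company cannot observe. The exact forecast is then a nonlinear filter on a state space that can be exponentially large in the number of customers.

Linear forecasts are often used instead, on the ground that a sum of many independent loads is nearly Gaussian. That argument is incomplete. Conditional expectations are not continuous under convergence in distribution, the available history is unbounded, and an exact meter reading has low-order digits that the Gaussian limit discards. This paper determines when linear forecasts are nearly optimal, and how much they lose otherwise.

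### A. Related Work

Etesami, Saad, Mandayam and Poor [1] model prosumers with prospect-theoretic preferences as players of a stochastic game with independent chains, in the sense of [2]. They give the utility company an algorithm that competes with the best *fixed* allocation, and ask whether the best *dynamic* allocation in hindsight can also be matched. They also leave strongly correlated generation open. The later papers [3], [4] concern learning by the players.

General dynamic regret bounds [5] need a slowly moving comparator, which fluctuating demand does not provide. Online autoregression [6] competes with linear forecasts. Universal schemes [7] converge to the optimal error but do not identify it.

Kalman filters for load populations are studied in [8], [9], and Gaussian approximations for aggregated chains in [10]. Conditional limit theorems such as [11] keep the number of conditioning variables fixed. Conditions for the convergence of conditional expectations are given in [12].

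For a single non-Gaussian moving average, nonlinear forecasts can beat linear ones [13], [14]. Mahler measures, which enter our formula, also arise as entropies of algebraic dynamical systems [15]. We know of no earlier determination of the optimal forecast error for large sums of general finite-state processes.

### B. Contributions

1. For finitely many ergodic types with positive market shares, we find the optimal forecast error up to $O(1)$ (Theorem 1). Nonlinear forecasting gains order $N$ exactly when a certain integer polynomial has a root inside the unit disc. Otherwise it gains at most a constant.
2. For heterogeneous stationary markets satisfying the flexibility condition in Assumption 2, we answer the allocation question of [1]. Every online strategy loses order $N$ per period against hindsight. A model-free algorithm nevertheless comes, in the long run, within $O(1)$ per period of the best strategy based on past totals (Theorem 2).
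3. Under the same condition and with known dynamics, we approximate the whole predictive law, uniformly in time. Arbitrary public weather and arbitrary feedback from past totals are allowed (Theorem 3).

The main new steps are a factorization of demand over the integers and an approximate Gaussian integration by parts on whole trajectories. The error in the latter depends neither on $N$ nor on the length of the history. Its proof builds on Stein's method for local dependence [16] and the extraction of fair coins from lattice variables [17]. Stein's method is combined with smoothing in a related way, in one dimension, in [18].

Section II gives the model. Sections III–V state the three theorems, Section VI works out examples, and Section VII concludes. The longer proofs are in the Appendix.

**Notation:** A finitely supported integer sequence $\delta$ is identified with $\sum_t\delta(t)z^t\in\mathcal R:=\mathbb Z[z,z^{-1}]$. We write $(g*X)(t)=\sum_kg_kX(t-k)$, $\mathrm i=\sqrt{-1}$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They depend only on the parameters of the assumption in force, never on $N$ or time. Throughout, $N\ge2$.

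## II. System Model and Problem Formulation

### A. Demand of the Prosumers

In [1], prosumer $i$ generates $G_i(t)$, consumes $L_i(t)$ and buys $D_i(t)\in\{0,\dots,D^{\max}\}$. Its storage evolves as
$$S_i(t+1)=\min\{[S_i(t)+G_i(t)+D_i(t)-L_i(t)]^+,\,S_i^{\max}\}.\tag{1}$$
With i.i.d. generation, a stationary policy induces a kernel
$$P_i(d,s'\mid s)=\mathbb P\{D_i(t)=d,\ S_i(t+1)=s'\mid S_i(t)=s\},$$
whose demand marginal we denote by $P_i(d\mid s)$.

We allow any such kernel on a finite state set, so the state may also hold a policy's memory or an appliance's operating phase. Preferences enter only through the kernel. The results therefore apply at any stationary equilibrium that meets their assumptions, whatever the weighting and valuation functions.

Except in Section V, the prosumers are independent and in steady state. We consider two kinds of market, each with a parameter $\lambda\in(0,1)$.

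**Assumption 1 (finitely many types).** The kernels come from a fixed finite list. Each type has an irreducible aperiodic state chain and is used by at least $\lambda N$ prosumers. At least one type has nonconstant demand.

**Assumption 2 (flexible market).** The kernels may all differ, but:

- **(a)** $P_i(d,s'\mid s)\ge\lambda P_i(d\mid s)$ for all $i,s,d,s'$.
- **(b)** At least $\lambda N$ prosumers are *flexible*, meaning that $P_i(d\mid s)\ge\lambda$ and $P_i(d+1\mid s')\ge\lambda$ for some $d,s,s'$.

Part (a) is a uniform version of the bound that [1] derives from its full-support assumption on generation. Part (b) is additional. Constants may depend on the list of types and $\lambda$ under Assumption 1, and on $\lambda$ and $D^{\max}$ under Assumption 2.

### B. Dynamic Regret of the Utility Company

Let $Y(t)=\sum_iD_i(t)$ be the total at a substation. In [1], allocating $e$ units costs $\beta e+\gamma(Y(t)-e)^2$, less a revenue that does not depend on $e$. We drop the capacity bounds on allocations. This is harmless whenever the hindsight optimum always satisfies them, and it lets us treat one substation at a time.

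Write $\hat Y(t)=e(t)+\beta/(2\gamma)$. Completing the square shows that the regret against the best dynamic allocation in hindsight is
$$R_T=\gamma\sum_{t=1}^T\big(Y(t)-\hat Y(t)\big)^2 .$$
An *online strategy* chooses $\hat Y(t)$ from the exact totals $Y(0),\dots,Y(t-1)$. Substation totals are also the only data used by the allocation algorithm of [1]. Define
$$\sigma^2_{\rm opt}=\mathbb E\big(Y(0)-\mathbb E[Y(0)\mid Y(-1),Y(-2),\dots]\big)^2 .$$
Every online strategy has $\mathbb ER_T/T\ge\gamma\sigma^2_{\rm opt}$. By martingale convergence, the conditional mean attains this bound as $T\to\infty$.

The error of the best affine forecast from the infinite past is given by the Kolmogorov–Szegő formula [20, Theorem 5.8.1]:
$$\sigma^2_{\rm lin}=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log f_Y(\omega)\,d\omega\Big),\qquad f_Y(\omega)=\sum_k\operatorname{Cov}(Y(0),Y(k))e^{\mathrm ik\omega}.\tag{2}$$
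The spectral density $f_Y$ is the sum of the individual spectral densities.

## III. The Optimal Dynamic Regret

A *path* $w$ of length $n$ is a sequence $(s_0,d_0,s_1,\dots,d_{n-1},s_n)$ that has positive probability for some type. Put $d_w=\sum_td_tz^t$.

**Definition 1.** A *difference* is a polynomial $d_{w'}-d_w$, where $w,w'$ have the same type, length, first state and last state. The *demand polynomial* $g$ is the greatest common divisor in $\mathcal R$ of all differences, normalized so that $g\in\mathbb Z[z]$ and $g(0)>0$. The *arithmetic factor* is
$$\kappa=\prod_{g(\alpha)=0,\ |\alpha|<1}|\alpha|^2 ,$$
with roots counted by multiplicity.

Under Assumption 1 some difference is nonzero, so $g$ is well defined. It can be computed from finitely many paths (Appendix A). It depends only on which transitions are possible, and not on their probabilities or on $N$.

**Theorem 1.** Under Assumption 1, $cN\le\sigma^2_{\rm lin}\le CN$ and
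$$\kappa\,\sigma^2_{\rm lin}-C\ \le\ \sigma^2_{\rm opt}\ \le\ \kappa\,\sigma^2_{\rm lin}.\tag{3}$$
Hence the least long-run expected dynamic regret per period is $\gamma\kappa\sigma^2_{\rm lin}-O(1)$.

To prove this, we divide each demand process by $g$ and show that linear forecasts are nearly optimal for the quotient. The next definition lists the properties of the quotient that we need.

**Definition 2.** Let $\mathcal B\subset\mathcal R$ be finite and closed under negation. Call the translates $z^sb$, $b\in\mathcal B$, *moves*. Independent stationary integer processes $X_1,\dots,X_N$ with $|X_i(t)|\le K$ form a *regular population* if:

- **(R1)** Each $X_i$ can be coupled with a copy $X_i^*$ that is independent of $X_i(0)$. The difference $X_i^*-X_i$ is a sum of at most $n_i$ moves and vanishes outside $[-n_i,n_i]$, where $\mathbb P\{n_i>k\}\le Ke^{-k/K}$.
- **(R2)** For each $b\in\mathcal B$, at least $N/K$ of the processes can be represented as $W+\chi\epsilon b$. Here $\chi\in\{0,1\}$, $\mathbb P\{\chi=1\}\ge1/K$, and $\epsilon$ is a fair bit independent of $(W,\chi)$.
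- **(R3)** Some nonzero integer $q$ is a sum of moves.
- **(R4)** The spectral density of $X=\sum_iX_i$ is at least $N/K$.

**Lemma 1.** Under Assumption 1, $D_i=c_i+g*X_i$ for some integers $c_i$ and a regular population whose $K$ and $\mathcal B$ do not depend on $N$. Moreover, $(Y(t))_{t<0}$ and $(X(t))_{t<0}$ determine each other almost surely.

*Proof.* See Appendix A. ∎

**Lemma 2.** The sum $X$ of a regular population satisfies
$$cN\le\sigma^2_{\rm lin}(X)\le CN,\qquad 0\le\sigma^2_{\rm lin}(X)-\sigma^2_{\rm opt}(X)\le C.$$
The best affine forecast from $p$ lags has lag coefficients $|a_k|\le C\rho^k$ and error at most $\sigma^2_{\rm lin}(X)+CN\rho^p$. The constants depend only on $K$ and $\mathcal B$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* By Lemma 1, $X$ and $Y$ have the same past, and $Y(0)-g(0)X(0)$ is a function of that past. Hence $\sigma^2_{\rm opt}(Y)=g(0)^2\sigma^2_{\rm opt}(X)$.

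Also $f_Y(\omega)=|g(e^{\mathrm i\omega})|^2f_X(\omega)$. By Jensen's formula, the geometric mean of $|g|^2$ on the unit circle is $g(0)^2/\kappa$. So (2) gives $\kappa\sigma^2_{\rm lin}(Y)=g(0)^2\sigma^2_{\rm lin}(X)$. Now apply Lemma 2. ∎

**Remark 1.** The gain $\kappa<1$ needs a polynomial factor shared by all types. If one type can change its demand at a single time without changing it elsewhere, then $g$ is constant and $\kappa=1$.

## IV. An Online Algorithm for Flexible Markets

In a flexible market the arithmetic gain disappears, and the company needs no model of its customers. Algorithm 1 applies the Vovk–Azoury–Warmuth forecaster [21] to recent totals. Its cost per period is polylogarithmic in $N$.

> **Algorithm 1: Allocation from Past Totals**
>
> Set $p=\lceil\log^2N\rceil$. Write $y_t=Y(t)-Y(0)$ for $t\ge0$, and $y_t=0$ for $t<0$. For $t=1,2,\dots$:
>
> 1. Form $x_t=(1,y_{t-1},\dots,y_{t-p})^\top$.
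> 2. Compute $\hat Y(t)=Y(0)+x_t^\top\big(I+\sum_{s=1}^tx_sx_s^\top\big)^{-1}\sum_{s=1}^{t-1}y_sx_s$.
> 3. Allocate $e(t)=\hat Y(t)-\beta/(2\gamma)$.

**Theorem 2.** Under Assumption 2, with stationary prosumers,
$$cN\le\sigma^2_{\rm opt}\le\sigma^2_{\rm lin}\le\sigma^2_{\rm opt}+C.$$
The lower bound $cN$ holds even for forecasts that see all past individual states and demands. For every $T\ge1$, Algorithm 1 satisfies
$$\frac{\mathbb ER_T}{\gamma T}\le\sigma^2_{\rm opt}+C+\frac{CN\log^4(NT)}T .$$

*Proof.* See Appendix C. ∎

Thus the hindsight benchmark of [1] cannot be matched in these markets. The expected regret of Algorithm 1 is, however, within a factor $1+O(1/N+\log^4(NT)/T)$ of that of the best online strategy. The comparison includes strategies that know every kernel and have unlimited computing power.

## V. Correlated Weather and Price Feedback

We now remove stationarity and couple the prosumers. The market starts at time $0$ from arbitrary states, and the weather is an arbitrary process. The public history $\mathcal H_t$ consists of the weather up to time $t$ and the totals before time $t$.

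Given the weather path, the states up to time $t$ and all earlier demands, the pairs $(D_i(t),S_i(t+1))$ are independent with laws $P_{i,t}(\cdot\mid S_i(t))$. These kernels are arbitrary functions of $\mathcal H_t$, known to the company. Generation may thus be strongly correlated through the weather, and policies may respond discontinuously to prices computed from past totals.

Let $n=\lceil\log^2N\rceil$. At time $t\ge n$, form a forecast as follows:

1. Freeze the realized kernels of periods $t-n+1,\dots,t$, and start the prosumers from independent uniform states.
2. Compute the mean vector and covariance matrix of the $n$ totals in this frozen system. Both are sums of $N$ single-prosumer terms.
3. For a Gaussian vector with these moments, let $m_t,v_t$ be the conditional mean and variance of the last coordinate, given that the others equal the observed totals.

Let $\nu_{m,v}$ be the law on $\mathbb Z$ with weights proportional to $e^{-(k-m)^2/(2v)}$.

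**Theorem 3.** Suppose the kernels satisfy Assumption 2 at every time and every public history. Then, for all $t\ge n$,
$$\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(Y(t)\mid\mathcal H_t),\ \nu_{m_t,v_t}\big)\le\frac{C\log^{12}N}{\sqrt N},$$
$$\mathbb E\big(\mathbb E[Y(t)\mid\mathcal H_t]-m_t\big)^2\le C\log^{24}N .$$

*Proof.* See Appendix D. ∎

The second bound is the excess quadratic error of $m_t$ over the optimal forecast. The first covers every cost with values in $[0,1]$, including asymmetric shortage costs and threshold penalties. Optimizing such a cost against $\nu_{m_t,v_t}$ loses at most twice the total variation distance.

## VI. Examples

### A. A Fourfold Gain at Every Market Size

In (1), let $S^{\max}=3$ and let $G_i(t)$ be independent fair bits. At level $s$, a prosumer buys $3-s$ units and consumes enough to leave $2(s\bmod2)$. Then
$$D_i(t)=3-G_i(t-1)-2G_i(t-2),$$
so $g=1+2z$, $\kappa=1/4$ and $\sigma^2_{\rm lin}=N$.

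To see the gain directly, put $Z(t)=\sum_iG_i(t-1)$ and $V(t)=3N-Y(t)=Z(t)+2Z(t-1)$. Then
$$Z(t)\equiv\sum_{j=0}^{k-1}(-2)^jV(t-j)\pmod{2^k}.$$
Since $0\le Z(t)\le N$, this determines $Z(t)$ once $2^k>N$. Only fresh generation remains unknown, and $\sigma^2_{\rm opt}=N/4$.

### B. Unbounded Gains for On/Off Loads

Suppose an appliance idles for a geometric time and then runs a fixed on/off program. Its demand polynomial is the generating polynomial of that program. Take
$$g(z)=\prod_{j=0}^{k-1}\big(1+z^{4^j}+z^{3\cdot4^j}\big),$$
whose coefficients are $0$ or $1$. The only root of $1+z+z^3$ inside the unit disc is $-0.682\ldots$, so $\kappa=(0.682\ldots)^{2k}<2^{-k}$.

### C. The Constant Remainder Is Necessary

Take states $s\in\{-1,0,1\}$ and demand $s+1$. Let the transition probabilities be $\frac13(1+h(s)s')$, where $h(s)=s^2-\frac23$. Both assumptions hold, $\kappa=1$, and the stationary law is uniform.

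Since $\mathbb E[s'\mid s]=\frac23h(s)$ and $\mathbb E[h(s')\mid s]=0$, the demands are uncorrelated. The best affine forecast is therefore the constant $N$. For $\tilde Y=Y-N$,
$$\operatorname{Cov}\big(\tilde Y(0),\tilde Y(-1)^2\big)=\frac{4N}{27},\qquad\operatorname{Var}\big(\tilde Y(-1)^2\big)\sim\frac{8N^2}9 .$$
Regression on $\tilde Y(-1)^2$ gives $\liminf_N(\sigma^2_{\rm lin}-\sigma^2_{\rm opt})\ge2/81$. So the constant in (3) cannot be replaced by $o(1)$.

## VII. Conclusion

For independent stationary prosumers of finitely many ergodic types, we have found the least dynamic regret achievable from exact totals, up to a constant per period. Undoing a convolution shared by all types accounts for the entire first-order advantage of nonlinear forecasting. In flexible markets that advantage is absent, and Gaussian forecasts remain nearly optimal under public weather and feedback.

The constants and logarithmic powers have not been optimized. Two questions remain open here: an efficient model-free algorithm when $\kappa<1$, and the case of common weather that the company cannot observe.

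## Appendix

In proving upper bounds we may take $N$ large, since the remaining cases are absorbed by $C$. We use the following standard fact; see [19].

**Lemma 3.** If a symmetric matrix satisfies $\Sigma\succeq cNI$ and $|\Sigma_{jk}|\le CN\rho^{|j-k|}$, then $|(\Sigma^{-1})_{jk}|\le C_1N^{-1}\rho_1^{|j-k|}$. The constants $C_1$ and $\rho_1<1$ depend only on $c,C,\rho$.

*Proof.* Conjugate $\Sigma$ by $\operatorname{diag}(e^{\tau j})$. For small $|\tau|$, the row and column sums of the change show that its operator norm is at most $cN/2$. The conjugate therefore has an inverse of norm at most $2/(cN)$. The entries of this inverse are $e^{\tau(j-k)}(\Sigma^{-1})_{jk}$. Use both signs of $\tau$. ∎

### A. Proof of Lemma 1

Choose $r$ such that, within each type, any two states are joined by paths of every length at least $r$.

**Step 1: Factorization.** Fix a type and a state $o$. Modulo $g$, the polynomial $d_w$ depends only on the length and endpoints of $w$. For $n\ge r$, let $F_n(s)=d_w$ for some path $w$ of length $n$ from $s$ to $o$. Concatenation of paths gives, modulo $g$,
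$$F_{2r+1}(s)-F_{2r}(s)\equiv z^r\big(F_{r+1}(o)-F_r(o)\big).$$
The right side does not depend on $s$. Write it as $c_0+(1-z)Q$ with $c_0\in\mathbb Z$ and $Q\in\mathcal R$.

For every possible transition $(s,d,s')$ we also have $F_{2r+1}(s)\equiv d+zF_{2r}(s')$. With $H=F_{2r}+Q$, it follows that
$$d-c_0=H(s)-zH(s')+g\,J_{s,d,s'}\tag{4}$$
for some $J_{s,d,s'}\in\mathcal R$.

Let $X_i(t)$ be the coefficient of $z^t$ in $\sum_kz^kJ_{S_i(k),D_i(k),S_i(k+1)}$. This is a bounded stationary integer process. For a fixed $k_0$, the value $X_i(0)$ depends only on the path between times $-k_0$ and $k_0$.

Multiply (4) at time $k$ by $z^k$ and sum over $k$. The terms in $H$ cancel coefficient by coefficient, leaving $D_i-c_0=g*X_i$. In particular, a finite change of path that changes $D_i$ by $\delta$ changes $X_i$ by $\delta/g$.

**Step 2: Regularity.** Call the differences of paths of length $r+1$ *basic*, and let $\mathcal B$ consist of their quotients by $g$.

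Suppose two-sided paths $w,w'$ agree outside $[t_-,t_+]$. For $t_--r\le k\le t_+$, let $w^k$ follow $w'$ until time $k$, take $r$ steps to join $w$, and then follow $w$. We may choose the first of these paths to be $w$ and the last to be $w'$. Consecutive ones differ within a window of length $r+1$. So the change of demand is a sum of at most $t_+-t_-+r$ translates of basic differences.

Consequently $g$ is the greatest common divisor of the basic differences, and the elements of $\mathcal B$ have no common factor. By Gauss's lemma they generate the unit ideal of $\mathbb Q[z,z^{-1}]$. Clearing denominators in a Bézout identity gives (R3).

For (R1), let $w$ be the prosumer's path and $w'$ an independent copy. Let $t_+$ be the first time from $k_0$ on at which their states agree, and $t_-$ the last such time up to $-k_0$. Both have exponential tails. Let $w^*$ follow $w'$ between these times and $w$ outside.

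Apply the strong Markov property in both time directions. Given both paths on $[-k_0,k_0]$, the path $w^*$ has the same conditional law as $w'$. Thus $w^*$ is a stationary path independent of $X_i(0)$. The decomposition above bounds the number of moves.

For (R2), let $b=(d_{w'}-d_w)/g$, where $w,w'$ have length $r+1$. A prosumer of the corresponding type follows $w$ or $w'$ on $[0,r+1]$ with positive probability. Given this event, the choice between them is independent of the rest of the path. Its law is a mixture in which a fair choice has positive weight. Let $\chi$ indicate this event together with that component of the mixture.

For (R4), let $\delta$ be a basic difference of prosumer $i$'s type. Divide time into blocks of length $r+1$ and condition on the states at their ends. The blocks become independent. Each contributes, in expectation, at least $c|\delta(e^{\mathrm i\omega})|^2$ to the conditional variance of $\sum_tD_i(t)e^{\mathrm i\omega t}$.

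Dividing by the length of the sum and passing to the limit gives $f_{D_i}\ge c|\delta|^2$ on the unit circle. By continuity, $f_{X_i}\ge c|\delta/g|^2$. By (R3), $\max_{b\in\mathcal B}|b|\ge c$ on the circle. Every type has at least $\lambda N$ members, so $f_X\ge cN$.

**Step 3: Recovery of $X$.** The past of $X$ clearly determines that of $Y$. For the converse, note that $X$ is mixing. Almost surely, its averages along every arithmetic progression into the past converge to $\mathbb EX(0)$.

Suppose two bounded integer sequences on $t<0$ have this property and give the same past of $Y$. Their difference $U$ satisfies $g*U=0$. If $g$ is constant, then $U=0$.

Otherwise, each window of $\deg g$ consecutive values of $U$ determines both neighboring windows. Only finitely many windows are possible, so $U$ is periodic. Its average along each residue class is zero, and again $U=0$.

The map from the past of $X$ to the past of $Y$ is thus injective on a Borel set of full measure. It therefore has a measurable inverse there. ∎

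### B. Proof of Lemma 2

Split the population into sets $A$ and $B$ so that, for every $b\in\mathcal B$, each contains at least $cN$ processes as in (R2). By stationarity, those processes also admit every translate of $b$. Denote the two sums by $X_A$ and $X_B$.

**Step 1: Smoothing.** For a bounded function $\psi$ of finitely many coordinates, put
$$\Lambda(\delta)=\mathbb E[\psi(X_B+\delta)-\psi(X_B)],\qquad M=\|\psi(X_B)\|_2+\frac{\sup|\psi|}N .$$
We claim that, for any moves $b_1,\dots,b_n$,
$$|\Lambda(b_1)|\le\frac{CM}{\sqrt N},\qquad\Big|\Lambda\Big(\sum_jb_j\Big)-\sum_j\Lambda(b_j)\Big|\le\frac{Cn^9M}N .\tag{5}$$

If $n>N^{1/4}$, the second left side is at most $4nNM\le4n^9M/N$. So let $n\le N^{1/4}$. Choose $n$ disjoint groups in $B$, each of size $\lfloor cN/n\rfloor$, such that the members of group $j$ admit the move $b_j$.

Except with probability $Ce^{-c\sqrt N}$, each group has at least $m=\lfloor c'N/n\rfloor$ members with $\chi=1$, for a suitable constant $c'>0$. Condition on everything except the fair bits of the first $m$ such members of each group. Then
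$$X_B=W+\sum_jU_jb_j,$$
where $W$ is fixed and the $U_j$ are independent $\operatorname{Bin}(m,\frac12)$ variables.

The law of $(U_j+1)\bmod(m+1)$ has density $L$ with respect to that of $U_j$, where
$$L(0)=1,\qquad L(u)=\frac u{m-u+1}\quad(1\le u\le m).$$
For $u\le3m/4$ we have $|L(u)-1|\le4|2u-m-1|/m$. The remaining values have exponentially small probability and satisfy $L\le m$. Hence $L_j=L(U_j)$ has mean $1$ and variance $v=O(1/m)$.

The cyclic shift differs from the ordinary shift only when $U_j=m$. Up to errors $O(N^{-2}\sup|\psi|)$, the two quantities in (5) are therefore the expectations of $\psi(X_B)$ multiplied by
$$L_1-1\qquad\text{and}\qquad\prod_jL_j-1-\sum_j(L_j-1).$$
These multipliers have second moments $v$ and $(1+v)^n-1-nv=O(n^4/N^2)$, respectively. The Cauchy–Schwarz inequality gives (5), taking $n=1$ for the first bound.

Now put $\ell_s=\Lambda(qz^s)/q$. By (R3) and (5), $|\ell_s|\le CM/\sqrt N$ and $\Lambda(-qz^s)=-q\ell_s+O(M/N)$.

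For a move $b$, the sequence $qb$ is a sum of boundedly many moves in two ways: as copies of $\pm b$, and as $\sum_sb(s)\,qz^s$. Applying (5) to both gives $\Lambda(b)=\sum_sb(s)\ell_s+O(M/N)$. Hence, if $\delta$ is a sum of at most $n$ moves,
$$\Big|\Lambda(\delta)-\sum_s\delta(s)\ell_s\Big|\le\frac{Cn^9M}N .\tag{6}$$

**Step 2: Integration by parts.** Let $\mu=\mathbb EX(0)$ and $\Sigma_{ts}=\operatorname{Cov}(X(t),X(s))$. For a bounded function $\phi$ of finitely many coordinates, put
$$\bar\ell_s=\frac1q\mathbb E[\phi(X+qz^s)-\phi(X)],\qquad\bar M=\|\phi(X)\|_2+\frac{\sup|\phi|}N .$$
We show that, for every $t$,
$$\Big|\mathbb E[(X(t)-\mu)\phi(X)]-\sum_s\Sigma_{ts}\bar\ell_s\Big|\le C\bar M .\tag{7}$$

By stationarity, take $t=0$. Construct the couplings in (R1) independently. Put $\delta_i=X_i^*-X_i$ and $\xi_i=X_i(0)-\mathbb EX_i(0)$.

Condition on all processes and couplings in $A$, and apply Step 1 to $\psi=\phi(X_A+\cdot)$. Now $M$ and $\ell_s$ are random, with
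$$\|M\|_2\le\bar M,\qquad\mathbb E\ell_s=\bar\ell_s,\qquad\|\ell_s\|_2\le C\bar M/\sqrt N .$$
For $i\in A$, the process $X+\delta_i$ is independent of $\xi_i$. So (6) gives
$$\mathbb E[\xi_i\phi(X)]=-\mathbb E\big[\xi_i(\phi(X+\delta_i)-\phi(X))\big]=-\sum_s\mathbb E[\xi_i\delta_i(s)\ell_s]+O(\bar M/N).$$
Here we used $\mathbb E[n_i^9M]\le C\bar M$. Summing over $A$ yields $\sum_s\mathbb E[\Gamma_s\ell_s]+O(\bar M)$, where $\Gamma_s=-\sum_{i\in A}\xi_i\delta_i(s)$.

The terms of $\Gamma_s$ are independent and bounded, and each is nonzero with probability at most $C\rho^{|s|}$. Also $\mathbb E[\xi_iX_i^*(s)]=0$. Thus
$$\mathbb E\Gamma_s=\operatorname{Cov}(X_A(0),X_A(s)),\qquad\operatorname{Var}\Gamma_s\le CN\rho^{|s|}.$$
It follows that $\sum_s|\operatorname{Cov}(\Gamma_s,\ell_s)|\le C\bar M$. This proves the contribution of $A$ to (7). Exchange $A$ and $B$ and add the two estimates. The formula for $\mathbb E\Gamma_s$ also shows that $|\Sigma_{ts}|\le CN\rho^{|t-s|}$.

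**Step 3: Prediction.** By (R4), every finite section of $\Sigma$ is at least $(N/K)I$. Hence $cN\le\sigma^2_{\rm lin}\le\Sigma_{00}\le CN$.

Let
$$I_p=X(0)-\mu-\sum_{k=1}^pa_k(X(-k)-\mu)$$
be the residual of the best affine forecast from $p$ lags. If $Q$ is the inverse of the section on $\{-p,\dots,0\}$, then $a_k=-Q_{0,-k}/Q_{00}$ and $Q_{00}\ge1/\Sigma_{00}$. Lemma 3 gives $|a_k|\le C\rho^k$, uniformly in $p$.

Take $\phi(X)=\mathbb E[I_p\mid X(-1),\dots,X(-p)]$, defining $\phi$ to be zero off the support. Then $\sup|\phi|\le CN$. For $-p\le s\le-1$ we have $\operatorname{Cov}(I_p,X(s))=0$, and for all other $s$ we have $\bar\ell_s=0$.

Summing (7) with the coefficients of $I_p$ therefore cancels all covariance terms:
$$\|\phi(X)\|_2^2=\mathbb E[I_p\phi(X)]\le C\big(\|\phi(X)\|_2+1\big).$$
So $\|\phi(X)\|_2^2\le C$. This quantity is exactly the gap between the affine and optimal errors from $p$ lags. Letting $p\to\infty$ gives $\sigma^2_{\rm lin}-\sigma^2_{\rm opt}\le C$.

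Finally, for $p'>p$, truncating $I_{p'}$ after lag $p$ changes its $L^2$ norm by at most $C\sqrt N\rho^p$. Letting $p'\to\infty$ gives $\mathbb EI_p^2\le\sigma^2_{\rm lin}+CN\rho^p$. ∎

### C. Proof of Theorem 2

We first record the consequences of flexibility, in a form that also serves Theorem 3.

**Lemma 4.** Consider independent prosumers with deterministic, possibly time-varying kernels that satisfy Assumption 2. Suppose each initial state has probability at least $\lambda$. If $i$ is flexible at time $k$, then given its states and demands at all other times, $D_i(k)$ takes each of two consecutive values with probability at least $\lambda^3$. The covariance matrix of the totals satisfies $\Sigma\succeq cNI$ and $|\Sigma_{jk}|\le CN\rho^{|j-k|}$.

*Proof.* The conditional probability that $(S_i(k),D_i(k))=(s,d)$ is proportional to
$$\mathbb P\{S_i(k)=s\mid S_i(k-1),D_i(k-1)\}\,P_{i,k}(d,S_i(k+1)\mid s).$$
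At the first time use the initial law, and at the last use the demand marginal. These weights sum to at most one, and each is at least $\lambda^2P_{i,k}(d\mid s)$. This proves the first claim.

Given the state–demand pairs at even times, those at odd times are independent. Each flexible pair $(i,k)$ with $k$ odd then contributes at least $\lambda^3u_k^2/2$ to the conditional variance of $\sum_ku_kY(k)$. The same holds with the parities exchanged. Averaging gives $\Sigma\succeq(\lambda^4N/4)I$.

By part (a) of Assumption 2, each transition contracts total variation between state laws by a factor at most $1-\lambda$. This gives the covariance decay. ∎

The stationary demands form a regular population with $\mathcal B=\{1,-1\}$. Lemma 4 gives (R2) and (R4), and (R3) holds with $q=1$. For (R1), use the coupling of Appendix A with $k_0=1$. State transition probabilities are at least $\lambda$ forward and $\lambda^2$ backward, so the meeting times have uniform exponential tails. Each altered period needs at most $D^{\max}$ moves.

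Lemma 2 now gives $\sigma^2_{\rm lin}\le\sigma^2_{\rm opt}+C$. Given all earlier states and demands, the $D_i(t)$ are independent, and each flexible one has variance at least $\lambda^3/2$. This proves the lower bound $cN$.

For the algorithm, we use [21, Theorem 11.8]. For every data sequence and every $w\in\mathbb R^{p+1}$, the total squared loss of the forecaster is at most
$$\sum_{t=1}^T(y_t-w^\top x_t)^2+|w|^2+(p+1)\max_ty_t^2\,\log\big(1+T\max_t|x_t|^2\big).\tag{8}$$
Let $\mu=\mathbb EY(0)$ and $V=\max_{0\le t\le T}|Y(t)-\mu|$. Hoeffding's inequality and a union bound give $\mathbb EV^2\le CN\log(NT)$.

With the coefficients of Lemma 2, choose
$$w=\Big((\mu-Y(0))\big(1-\textstyle\sum_ka_k\big),\ a_1,\dots,a_p\Big).$$
A random $w$ is allowed because (8) holds pathwise. We have $|w|^2\le C(1+V^2)$, and each term with $t<p$ is at most $CV^2$.

For $t\ge p$, the quantity $y_t-w^\top x_t$ is the residual of the best affine forecast from $p$ lags. Its second moment is at most $\sigma^2_{\rm lin}+CN\rho^p\le\sigma^2_{\rm opt}+C$. The last term of (8) is at most $CpV^2\log(NT)$. Taking expectations proves the theorem. ∎

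### D. Proof of Theorem 3

Condition on the entire weather path and on all states and demands through time $t-n$. Number the next $n$ periods $1,\dots,n$. The states in period $1$ are independent, and each possible state has probability at least $\lambda$. Put
$$r=\sqrt N\log^2N,\qquad\eta=N^{-1/2}\log^{12}N .$$

**Step 1: Freezing the feedback.** A vector $y$ of $n$ totals determines all kernels in the window, through its first $n-1$ coordinates. Every collection of individual paths with totals $y$ has the same probability in the actual system as in the system with those kernels frozen. So the probability $P(y)$ of these totals is also the same.

Let $\mu,\Sigma$ be the moments of this frozen system, started from the true conditional state laws. Call $y$ *typical* if $|y-\mu|_\infty\le r$. Hoeffding's inequality in the frozen system gives $P(y)\le2e^{-c\log^4N}$ for every atypical $y$. There are at most $(ND^{\max}+1)^n\le e^{C\log^3N}$ vectors. Hence
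$$\mathbb P\{\text{the totals are atypical}\}\le CN^{-3}.\tag{9}$$

**Step 2: A local limit theorem.** We use exponential tilting and Fourier inversion. For any fixed $C_0$ and $|y-\mu|_\infty\le C_0r$, we claim that
$$P(y)=(1+O(\eta))\,\frac{\exp\big(-\frac12(y-\mu)^\top\Sigma^{-1}(y-\mu)\big)}{(2\pi)^{n/2}(\det\Sigma)^{1/2}}.\tag{10}$$

Let $\theta=\Sigma^{-1}(y-\mu)$. By Lemma 4, $|\theta|_1\le CN^{-1/2}\log^4N$. In the frozen system,
$$P(y)=\frac1{(2\pi)^n}\int_{[-\pi,\pi]^n}\mathbb E\,e^{(\theta+\mathrm iu)^\top(Y-y)}\,du .$$

First suppose $|u|_\infty\le N^{-1/2}\log^2N$, and put $w=\theta+\mathrm iu$. Expanding each prosumer's moment generating function gives
$$\log\mathbb E\,e^{w^\top(Y-\mu)}=\tfrac12w^\top\Sigma w+O(N|w|_1^3).$$
The integrand is therefore $\exp(-\frac12\theta^\top\Sigma\theta-\frac12u^\top\Sigma u+O(\eta))$. Since $\Sigma\succeq cNI$, this region contains all but a fraction $2ne^{-c\log^4N}$ of the Gaussian integral over $u$. It contributes the right side of (10).

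Outside this region, some $|u_k|$ exceeds $N^{-1/2}\log^2N$. Tilt the frozen law by $e^{\theta^\top Y}$. The prosumers remain independent, and the two conditional probabilities in Lemma 4 remain at least $\lambda^3/2$. Each prosumer that is flexible at time $k$ thus has a characteristic function of modulus at most $1-cu_k^2$.

The integrand is consequently at most $C\exp(-\frac12\theta^\top\Sigma\theta-c\log^4N)$ in modulus. This is negligible, because $\det\Sigma\le(CN)^n\le e^{C\log^3N}$. This proves (10).

**Step 3: The last coordinate.** Fix $y_1,\dots,y_{n-1}$, and let $\pi_0$ be the conditional probability that the totals are atypical. With $Q=\Sigma^{-1}$, the Gaussian conditional variance and mean are
$$v=\frac1{Q_{nn}},\qquad m=\mu_n-v\sum_{k<n}Q_{nk}(y_k-\mu_k).\tag{11}$$
Lemmas 3 and 4 give $cN\le v\le CN$ and $|m|\le CN$.

If $\pi_0<1$, then $|m-\mu_n|\le Cr$. Choose $C_0\ge1$ so that $J=[\mu_n-C_0r,\mu_n+C_0r]$ contains $[m-r,m+r]$. By (10), the law of $Y(n)$ conditioned further on $J$ is within a factor $1+O(\eta)$ of $\nu_{m,v}$ conditioned on $J$.

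The law $\nu_{m,v}$ puts mass at most $Ce^{-c\log^4N}$ outside $J$. Comparing sums with integrals shows that its mean is $m+O(1)$ and its mean absolute deviation is $O(\sqrt N)$. Since $Y(n)\notin J$ has conditional probability at most $\pi_0$,
$$d_{\rm TV}\big(\operatorname{Law}(Y(n)\mid y_{<n}),\nu_{m,v}\big)\le C\eta+\pi_0,\qquad\big|\mathbb E[Y(n)\mid y_{<n}]-m\big|\le C\eta\sqrt N+CN\pi_0 .\tag{12}$$
Both bounds are trivial if $\pi_0=1$. By (9), $\mathbb E\pi_0^2\le\mathbb E\pi_0\le CN^{-3}$.

**Step 4: Forgetting the private information.** Let primes denote the same frozen system started from uniform states, so that $(m',v')=(m_t,v_t)$. Contraction of the state laws gives
$$|\mu_k-\mu_k'|\le CN\rho^k,\qquad|\Sigma_{jk}-\Sigma_{jk}'|\le CN\rho^{\min(j,k)}.$$
The covariance difference is also at most $CN\rho^{|j-k|}$. Taking the geometric mean of the two bounds shows that it is at most $CN\rho^{\max(j,k)/2}$.

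Apply Lemma 3 to the identity $Q-Q'=Q(\Sigma'-\Sigma)Q'$. After enlarging $\rho<1$, we obtain $\sum_k|Q_{nk}-Q_{nk}'|\le CN^{-1}\rho^n$. Substituting into (11), and enlarging $\rho$ once more, gives
$$|m-m_t|+|v-v_t|\le CN\rho^n\le C/N .$$
So (12) holds with $(m_t,v_t)$ in place of $(m,v)$.

These parameters depend only on $\mathcal H_t$. By convexity of total variation and of the square, removing the additional conditioning can only decrease the two expected errors. This proves the theorem. ∎
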